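# Multistep basis-update & Galerkin integrators and Dahlquist's first barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical low-rank approximation evolves a low-rank factorization of the solution to a matrix differential equation. High-order basis-update & Galerkin (BUG) integrators currently obtain their bases from Runge–Kutta stages. If the bases are instead taken from the last $k$ time steps, the integrator contains no multistep coefficients, so no root condition can be imposed. We ask whether Dahlquist's first barrier survives. For smooth non-stiff problems with a small normal component, the answer depends on the integrator. The augmented $k$-step BUG integrator is consistent of order $2k-1$, but its robust order of convergence is exactly $k$. The parallel BUG integrator on the same bases has robust order $2k$. For $k=2$, tangential vector fields and non-degenerate solutions, we also determine the global error of the augmented integrator with exact starting values. A parasitic mode grows, saturates, and leaves behind the error constant of the leapfrog rule.

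## 1 Introduction

Dynamical low-rank approximation (DLRA) [12] reduces the cost of solving a large matrix differential equation

$$\dot A(t)=F(t,A(t)),\qquad A(t)\in\mathbb R^{m_1\times m_2},\quad 0\le t\le T,\tag{1}$$

by evolving an approximation $Y=USV^\top$, where $U$ and $V$ have $r$ orthonormal columns. The right-hand side is projected onto the tangent space of the rank-$r$ manifold by

$$\mathcal P(Y)Z=Z-(I-UU^\top)Z(I-VV^\top).$$

This projector varies rapidly when $S$ has small singular values. An integrator is called robust if its error bound does not depend on them. The projector-splitting integrator [14, 10] and the BUG integrators [4, 2, 3] are robust of first order. The augmented BUG integrator [2] ends each step with a Galerkin solve in enlarged bases. The parallel integrator [3] assembles its update from three independent solves.

Second-order BUG integrators are given in [1, 13]. Higher orders are reached with explicit Runge–Kutta updates in [11, 15, 17]. Hauck, Kusch and Schotthöfer [9] use a Runge–Kutta method only to generate the bases, so that the reduced equations can be solved by any sufficiently accurate method. They suggest multistep methods as another source of bases.

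This suggestion leads to a question about stability. A zero-stable explicit linear $k$-step method has order at most $k$, although a formula of order $2k-1$ exists [5]. All these formulas combine the same solution values and derivatives, and a BUG integrator retains only their span. It cannot tell the stable formulas from the unstable ones. *Which order does it attain?*

The classical theory does not decide this, since varying coefficients can circumvent Dahlquist's barrier [6]. Low-rank multistep schemes such as those in [16] keep the coefficients of a given formula. The closest work known to us is that of Faleichik [7], who minimizes a BDF residual over the same span for vector-valued problems. He studies the local order and zero-stability of that method and leaves convergence open.

Under the smoothness and normal-component assumptions of Section 3, our results are as follows.

1. The augmented $k$-step integrator converges robustly with order $k$.
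2. For every $k\ge2$, it has no robust error bound of higher order, even for exact starting values. The counterexamples are single-column problems, constructed from a Toeplitz matrix of Adams error constants.
3. The parallel integrator on the same bases has robust order $2k$. With the previous bases alone it has order $k$, and the basis construction then needs no evaluation of $F$ and no truncation.
4. For $k=2$, the order reduction occurs at any rank for every tangential problem that satisfies a non-degeneracy condition. We compute the leading term of the global error for exact starting values.

Section 2 reviews the relevant bases and multistep formulas. Section 3 defines the integrators and states the theorems, which are proved in Sections 4–6. Section 7 gives implementation details, and Section 8 concludes.

## 2 Runge–Kutta bases and linear multistep methods

Let $t_n=nh$, $Y_n=U_nS_nV_n^\top$ and $F_n=F(t_n,Y_n)$. We write $\|\cdot\|$ for the Frobenius norm, $[\![Z]\!]$ for a truncated singular value decomposition with $r$ terms, and $\operatorname{orth}$ for an orthonormal basis of the range.

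The augmented integrator of [9] uses the basis $\operatorname{orth}([U_n,F_{(1)}V_{(1)},\dots,F_{(s)}V_{(s)}])$, where the subscripts refer to the stages of a projected explicit Runge–Kutta method of order $p$. The parallel integrator omits the last block and has $sr$ basis vectors. Here $s\ge p$, and $s>p$ for $p\ge5$ [8].

An explicit linear $k$-step method has the form $Y_{n+1}=\sum_{j=0}^{k-1}(\alpha_jY_{n-j}+h\gamma_jF_{n-j})$. For $k=2$, Taylor expansion of a smooth function $y$ gives

$$y(t+h)=y(t)+\tfrac h2\big(3\dot y(t)-\dot y(t-h)\big)+\tfrac5{12}h^3y^{(3)}(t)+O(h^4),\tag{2}$$

$$y(t+h)=-4y(t)+5y(t-h)+h\big(4\dot y(t)+2\dot y(t-h)\big)+\tfrac16h^4y^{(4)}(t)+O(h^5).\tag{3}$$

Formula (2) yields the Adams–Bashforth method of order two. Formula (3) yields Dahlquist's method of order three, which diverges because of its parasitic root $-5$ [8, Section III.3].

## 3 Multistep BUG integrators

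Fix $k\ge1$ and starting values $Y_0,\dots,Y_{k-1}$ whose factors have $r$ columns.

**Assumptions 1.**

- **A1.** $F$ is continuous, and Lipschitz continuous in its second argument with constant $L_F$.
- **A2.** The solutions of (1) have continuous derivatives of orders $1,\dots,2k$ that are bounded by $B$.
- **A3.** $\|(I-UU^\top)F(t,USV^\top)(I-VV^\top)\|\le\varepsilon$ for all $t$, all $U,V$ with $r$ orthonormal columns, and all $S$.
- **A4.** $\|Y_j-A(t_j)\|\le\delta$ for $0\le j<k$.

For singular $S$, A3 follows by continuity from the usual assumption on matrices of rank $r$.

We define the *long bases*

$$\begin{aligned}\bar U&=\operatorname{orth}([U_n,F_nV_n,\dots,U_{n-k+1},F_{n-k+1}V_{n-k+1}]),\\ \bar V&=\operatorname{orth}([V_n,F_n^\top U_n,\dots,V_{n-k+1},F_{n-k+1}^\top U_{n-k+1}]),\end{aligned}\tag{4}$$

and the *short bases*

$$\bar U=\operatorname{orth}([U_n,\dots,U_{n-k+1}]),\qquad \bar V=\operatorname{orth}([V_n,\dots,V_{n-k+1}]).\tag{5}$$

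In both cases we set $\Pi Z=\bar U\bar U^\top Z\bar V\bar V^\top$ and $\Pi^\perp Z=Z-\Pi Z$. All substeps below are solved exactly; see Remark 1 for inexact solves.

### 3.1 Augmented BUG integrators

The augmented $k$-step integrator uses the long bases and solves

$$\dot{\bar S}=\bar U^\top F(t,\bar U\bar S\bar V^\top)\bar V,\qquad \bar S(t_n)=\bar U^\top Y_n\bar V.\tag{6}$$

It then sets $\widehat Y_{n+1}=\bar U\bar S(t_{n+1})\bar V^\top$ and $Y_{n+1}=[\![\widehat Y_{n+1}]\!]$.

If the $k$ previous values lie on one solution of (1), its local error is $O(h^{2k}+h\varepsilon)$ by Lemmas 1–3 below. The method is therefore consistent of order $2k-1$. In this situation the bases satisfy conditions P1 and P2 of [9] with $p=2k-1$.

### 3.2 Parallel BUG integrators

The parallel $k$-step integrator uses either pair of bases. As in [3, 13, 9], it solves (6) together with

$$\dot K=F(t,K\bar V^\top)\bar V,\quad K(t_n)=Y_n\bar V,\qquad\quad \dot L=F(t,\bar UL^\top)^\top\bar U,\quad L(t_n)=Y_n^\top\bar U.$$

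With all three solutions evaluated at $t_{n+1}$, it sets

$$\widehat Y_{n+1}=\bar U\bar S\bar V^\top+(I-\bar U\bar U^\top)K\bar V^\top+\bar UL^\top(I-\bar V\bar V^\top),\qquad Y_{n+1}=[\![\widehat Y_{n+1}]\!].\tag{7}$$

The *corrected* parallel integrator instead obtains $\widehat Y_{n+1}$ from a Galerkin step (6) in the bases $\operatorname{orth}([\bar U,K(t_{n+1})])$ and $\operatorname{orth}([\bar V,L(t_{n+1})])$. For $k=1$ and short bases, this is the integrator of [2] with truncation to rank $r$.

### 3.3 Robust error bound and order barrier

**Theorem 1 (Robust error bound).** *Let Assumptions 1 hold, and let $p$ be given by the following table.*

| Integrator | Bases | Columns of $\bar U,\bar V$ | $p$ |
|---|---|---|---|
| augmented | long | at most $2kr$ | $k$ |
| parallel or corrected parallel | short | at most $kr$ | $k$ |
| parallel or corrected parallel | long | at most $2kr$ | $2k$ |

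*There are $C,h_0>0$, depending only on $k,L_F,B,T$, such that*

$$\|Y_n-A(t_n)\|\le C(\delta+h^p+\varepsilon)\qquad\text{for }h\le h_0,\ t_n\le T.\tag{8}$$

The first row cannot be improved.

**Theorem 2 (Order barrier).** *Let $k\ge2$, $(m_1,m_2,r)=(2k+1,1,1)$, $T=1$ and $h=1/N$. The following statements hold for the augmented $k$-step integrator, with smooth right-hand sides for which $L_F=\varepsilon=0$.*

*(a) There are a fixed $F$ and constants $c,C>0$ such that, for every sufficiently small $h$, some solution $A$ and some starting values with $\delta\le Ch^{k+1}$ give*
$$\|Y_N-A(1)\|\ge ch^k.$$

*(b) For every integer $q\ge2k$ there are $B_q,c_q>0$ with the following property. For every sufficiently small $h$ there is a right-hand side $F_h$ whose solutions have derivatives of orders $1,\dots,q$ bounded by $B_q$, and a solution $A$ for which exact starting values give*
$$\|Y_N-A(1)\|\ge c_q\,h^k|\log h|^{k-q}.$$

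*In particular, Theorem 1 fails for the augmented integrator with any $p>k$, even when restricted to $\delta=0$.*

For $k=2$, the order reduction does not need specially designed problems. We call a solution of constant rank $r$ *non-degenerate* if

$$\operatorname{rank}[A,\dot A,\ddot A,A^{(3)}]=4r\ \text{ on }[0,T],\qquad \operatorname{rank}[A,\dot A,\dots,A^{(4)}]=5r\ \text{ at }t=0,$$

and the same holds for $A^\top$. These are the largest possible ranks. Let $P_j(t)$ be the orthogonal projector onto the range of $[A,\dots,A^{(j)}](t)$, and let $\widetilde P_j(t)$ be its analogue for $A^\top$.

**Theorem 3 (Leapfrog error constant).** *Let $k=2$, let $F$ be smooth, and let Assumptions 1 hold with $\varepsilon=\delta=0$. If $A$ has constant rank $r$ and is non-degenerate, then the augmented integrator satisfies*

$$Y_n=A(t_n)+h^2E(t_n)+O(h^3|\log h|)$$

*uniformly for $t_n\le T$ as $h\to0$, where*

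$$\dot E=\partial_AF(t,A(t))E-\tfrac16\Theta,\qquad E(0)=0,\qquad \Theta=A^{(3)}-P_2A^{(3)}\widetilde P_2.$$

*The matrix $\Theta(t)$ never vanishes, so the order is exactly two. The remainder constant may depend on the problem, including its singular values.*

The smooth part of the error of the leapfrog rule $Y_{n+1}=Y_{n-1}+2hF_n$ obeys the same equation with $A^{(3)}$ in place of $\Theta$.

As an example, take $F(t,A)=M_1A+AM_2^\top$, multiplied by a scalar cut-off far from the solution. Non-degeneracy then means that $[U_0,M_1U_0,\dots,M_1^4U_0]$ and $[V_0,M_2V_0,\dots,M_2^4V_0]$ have full column rank. This holds generically when $m_1,m_2\ge5r$.

## 4 Robust error bound for the multistep BUG integrators

Let $A_n$ be the solution of (1) with $A_n(t_n)=Y_n$. Define

$$D_n=Y_n-A_{n-1}(t_n),\quad d_n=\|D_n\|,\quad \sigma_n=\sum_{j=0}^{k-2}d_{n-j},\quad \varrho_n=\max_{t_n\le t\le t_{n+1}}\|\Pi^\perp A_n(t)\|.$$

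In this section, constants depend only on $k,L_F,B,T$. The first lemma is a version of an estimate in [11]. We include a proof that does not need the projected flow to exist.

**Lemma 1.** *For $t_n\le t\le t_{n+1}$, we have $\|A_n(t)-[\![A_n(t)]\!]\|\le Ch\varepsilon$.*

*Proof.* The left-hand side is a Lipschitz function $\phi(t)$ with $\phi(t_n)=0$. Fix an interior point $t$ of differentiability, and let $X=[\![A_n(t)]\!]=USV^\top$. If $\phi(t)=0$, then $\dot\phi(t)=0$. Otherwise we use $\phi(t+s)\le\|(I-UU^\top)A_n(t+s)\|$, which is an equality at $s=0$. Since $A_n-X=(I-UU^\top)A_n(I-VV^\top)$ at time $t$, A1 and A3 give

$$\phi\dot\phi=\langle A_n-X,F(t,A_n)\rangle\le\phi\,(\varepsilon+L_F\phi).$$

Gronwall's inequality proves the claim. ∎

The next lemma adapts the one-step arguments of [1, 3, 9] to arbitrary bases.

**Lemma 2 (One step).** *Let the ranges of $\bar U,\bar V$ contain those of $U_n,V_n$. The Galerkin step (6) satisfies*

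$$\|\widehat Y_{n+1}-\Pi A_n(t_{n+1})\|\le Ch\varrho_n.\tag{9}$$

*The parallel step and the corrected parallel step satisfy*

$$\|\widehat Y_{n+1}-A_n(t_{n+1})\|\le Ch(\varrho_n+\varepsilon).\tag{10}$$

*Proof.* (a) Each of $\bar U\bar S\bar V^\top$, $K\bar V^\top$ and $\bar UL^\top$ solves $\dot Z=\Pi'F(t,Z)$ with $Z(t_n)=Y_n$, where $\Pi'$ is an orthogonal projector whose range contains that of $\Pi$. Hence

$$\Big\|\frac{d}{dt}(Z-\Pi'A_n)\Big\|\le L_F\|Z-\Pi'A_n\|+L_F\varrho_n,$$

and $\|Z-\Pi'A_n\|\le Ch\varrho_n$ on the step. This proves (9). It also shows that the three blocks in (7) differ from the corresponding blocks of $A_n(t_{n+1})$ by at most $Ch\varrho_n$.

(b) The remaining block of the solution is $Z_\perp(t)=(I-\bar U\bar U^\top)A_n(t)(I-\bar V\bar V^\top)$, and $Z_\perp(t_n)=0$. The matrix $X=\Pi[\![A_n(t)]\!]$ has rank at most $r$. It has a factorization whose $r$ left and right basis vectors lie in the ranges of $\bar U$ and $\bar V$. By A3, A1 and Lemma 1,

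$$\|\dot Z_\perp(t)\|\le\varepsilon+L_F\|A_n(t)-X\|\le\varepsilon+L_F(\varrho_n+Ch\varepsilon).$$

Integration gives (10) for the parallel step.

(c) The enlarged bases of the corrected step represent the matrix $\widehat Y_{n+1}$ in (7) exactly. Their residual for $A_n$ is therefore at most $Ch(\varrho_n+\varepsilon)$ at $t_{n+1}$. It is at most $\varrho_n$ throughout the step. Applying (9) to these bases gives (10). ∎

**Lemma 3 (Basis accuracy).** *The short bases satisfy*

$$\varrho_n\le C(h^k+\sigma_n).\tag{11}$$

*The long bases satisfy both*

$$\varrho_n\le C(h^{2k}+\sigma_n+h\varepsilon),\tag{12}$$

$$\varrho_n\le Ch(h^k+\sigma_n+\varepsilon).\tag{13}$$

*Proof.* Gronwall's inequality gives $\|A_i(t)-A_{i-1}(t)\|\le e^{L_F|t-t_i|}d_i$. By telescoping, $\|A_n(t_i)-Y_i\|\le C\sigma_n$ for $n-k<i\le n$.

Put $R=\Pi^\perp A_n$. Its derivatives of orders $1,\dots,2k$ are bounded by $B$. Since $\Pi Y_i=Y_i$,

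$$R(t_n)=0,\qquad\|R(t_i)\|\le C\sigma_n\quad(n-k<i\le n).$$

Lagrange interpolation of $R$ at these $k$ nodes, evaluated on $[t_n,t_{n+1}]$, gives (11).

The long bases also represent $\mathcal P(Y_i)F_i$ exactly. Thus $\|\Pi^\perp F_i\|\le\varepsilon$, and $\|\dot R(t_i)\|\le\varepsilon+C\sigma_n$ at the same nodes. Hermite interpolation of $R$ gives (12). Lagrange interpolation of $\dot R$, followed by integration from $t_n$, gives (13). ∎

*Proof of Theorem 1.* By optimality of the truncation and Lemma 1,

$$d_{n+1}\le2\|\widehat Y_{n+1}-A_n(t_{n+1})\|+Ch\varepsilon.$$

For the augmented integrator, (9) bounds the norm on the right by $C\varrho_n$, and we use (13). For the parallel integrators, we use (10) with (11) or (12). In every case,

$$d_{n+1}\le C_1h(h^p+\sigma_n+\varepsilon),\qquad n\ge k-1.\tag{14}$$

Moreover, $d_i\le C\delta$ for $1\le i<k$. Summation gives

$$\sum_{i=1}^nd_i\le C\delta+C_1T(h^p+\varepsilon)+C_1h(k-1)\sum_{i=1}^nd_i.$$

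For $C_1h(k-1)\le\frac12$, the last term can be absorbed on the left. Lady Windermere's fan gives $\|Y_n-A(t_n)\|\le e^{L_FT}(\delta+\sum_{i=1}^nd_i)$, which proves (8). ∎

The two integrators differ in how they treat the earlier errors $\sigma_n$. The parallel step multiplies them by $h$, so it can use the accurate estimate (12). The augmented step passes on the residual at $t_{n+1}$ without this factor. The next two sections show that the resulting loss does occur.

**Remark 1.** If inexact substeps change $\widehat Y_{n+1}$ by at most $\vartheta$, then (14) gains a term $C\vartheta$ and (8) gains $Cn\vartheta$. The same holds for rank-adaptive truncation with tolerance $\vartheta$, provided A3 holds at every rank that occurs.

## 5 Order barrier for the augmented BUG integrator

Let $k\ge2$, $m_2=r=1$ and $F(t,y)=g(t)$. For non-zero iterates, the augmented integrator becomes

$$y_{n+1}=y_n+\Pi_n\int_{t_n}^{t_{n+1}}g(t)\,dt,\tag{15}$$

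where $\Pi_n$ projects orthogonally onto $\operatorname{span}\{y_{n-j},g(t_{n-j}):0\le j<k\}$.

We construct a solution of (15) in which every step is a rotated and rescaled copy of the previous one. Galerkin orthogonality then prescribes the inner products of successive local errors, and these must form a positive semidefinite Toeplitz matrix. The required positivity comes from the constants

$$\tau_j=\int_{-j}^{1-j}\omega(s)\,ds\quad(0\le j<k),\qquad \omega(s)=\frac{s(s+1)\cdots(s+k-1)}{k!}.$$

Here $\tau_0$ is the error constant of the $k$-step Adams–Bashforth method. Let $\mathbf 1=(1,\dots,1)^\top$.

**Lemma 4.** *The matrix $\mathcal T=(\tau_{|i-j|})_{i,j=0}^{k-1}$ is positive definite. With $\beta_k=1/(\mathbf 1^\top\mathcal T^{-1}\mathbf 1)$, the matrix $H=\mathcal T-\beta_k\mathbf 1\mathbf 1^\top$ is positive semidefinite, and its leading block of size $k-1$ is positive definite.*

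*Proof.* The identity $\omega(1-k-s)=(-1)^k\omega(s)$ gives $\tau_{k-j}=(-1)^k\tau_j$ for $1\le j<k$. Hence the absolute off-diagonal sum in every row of $\mathcal T$ is $\sum_{j=1}^{k-1}|\tau_j|$. For $0<s<1$ and $1\le j<k$,

$$\frac{|\omega(s-j)|}{\omega(s)}=\frac{\prod_{i=1}^j(i-s)}{\prod_{i=k-j}^{k-1}(i+s)}<\binom{k-1}{j}^{-1}.$$

Thus $|\tau_j|<\tau_0/(k-1)$ for $1\le j\le\max(1,k-2)$, and by symmetry also for $j=k-1$. So $\mathcal T$ is strictly diagonally dominant with positive diagonal, hence positive definite.

By the Cauchy–Schwarz inequality for the inner product defined by $\mathcal T$, the matrix $H$ is positive semidefinite with kernel spanned by $\mathcal T^{-1}\mathbf 1$. Suppose its leading block had a null vector $u\ne0$. Since $H$ is Toeplitz and semidefinite, both $(u,0)$ and $(0,u)$ would lie in its kernel. These vectors are linearly independent, which is a contradiction. ∎

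On $\mathbb R^{k+2}$, define the skew-symmetric matrix $\Omega$ by $\Omega e_i=e_{i+1}-e_{i-1}$, where $e_0=e_{k+3}=0$. Set

$$M=I+\Omega,\qquad g(t)=e^{tM}e_1,\qquad a(t)=M^{-1}g(t),$$

so that $\dot a=g$. Let $a_i$ be the components of $a(0)$. The last row of $Ma(0)=e_1$ gives $a_{k+1}=-a_{k+2}$. These two numbers are non-zero, since otherwise back substitution would give $a(0)=0$. We regard $\mathbb R^{k+2}$ as the first summand of $\mathbb R^{2k+1}=\mathbb R^{k+2}\oplus\mathbb R^{k-1}$.

**Lemma 5 (Self-similar numerical solution).** *For every sufficiently small $h$, there are an orthogonal matrix $Q$ on $\mathbb R^{k-1}$ and a vector $b\in\mathbb R^{2k+1}$ such that, with $J=e^h(e^{h\Omega}\oplus Q)$, the sequence*

$$y_n=a(t_n)+J^nb,\qquad n\in\mathbb Z,$$

*has non-zero terms and solves (15). Moreover,*

$$ch^k\le\|b\|\le Ch^k,\qquad\|b-J^{-1}b\|\le Ch^{k+1},$$

*where $c,C>0$ depend only on $k$.*

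*Proof.* We construct $w=b-J^{-1}b$. This determines $b$, because $\|J^{-1}\|_2=e^{-h}<1$. With $\Delta=a(0)-a(-h)$, we have

$$y_n=J^ny_0,\qquad g(t_n)=J^ng(0),\qquad y_n-y_{n-1}=J^n(\Delta+w).$$

In parts (a)–(c) we arrange, in this order, that

$$w\perp g(-jh)\ \ (1\le j\le k),\qquad w\perp J^{-j}(\Delta+w)\ \ (0\le j<k),\qquad w\perp y_0.\tag{16}$$

Part (d) deduces (15). All estimates are uniform in an auxiliary parameter $\theta\in[0,2]$.

(a) Let $\mathcal N_h$ be the orthogonal complement of $g(-h),\dots,g(-kh)$ in $\mathbb R^{k+2}$. Their divided differences are $M^je_1/j!+O(h)$ for $0\le j<k$, and the vectors $M^je_1$ span $\operatorname{span}\{e_1,\dots,e_k\}$. The projector onto $\mathcal N_h$ therefore differs by $O(h)$ from the projector onto $\operatorname{span}\{e_{k+1},e_{k+2}\}$.

Let $\nu$ be the projection of $e_{k+1}+\theta e_{k+2}$ onto $\mathcal N_h$. Every vector

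$$w=(-h^{k+1}\beta\nu,\ x_0),\qquad\beta\in\mathbb R,\quad x_0\in\mathbb R^{k-1},$$

satisfies the first condition in (16).

The function $\langle\nu,g(t)\rangle$ vanishes at $-h,\dots,-kh$, and its $k$-th derivative is $1+O(h)$ on $[-kh,0]$. The interpolation remainder formula gives $\langle\nu,g((s-1)h)\rangle=h^k\omega(s)(1+O(h))$ for $1-k\le s\le1$. Integrating,

$$\langle\nu,e^{-jhM}\Delta\rangle=h^{k+1}(\tau_j+O(h)),\qquad0\le j<k.\tag{17}$$

(b) Let $\mathcal T_h$ and $\Gamma_h$ be the symmetric $k\times k$ Toeplitz matrices whose first rows have the entries

$$h^{-k-1}\langle\nu,e^{-jh\Omega}\Delta\rangle\qquad\text{and}\qquad\langle\nu,e^{-jh\Omega}\nu\rangle,\qquad 0\le j<k.$$

Then $\mathcal T_h=\mathcal T+O(h)$ by (17), and $\Gamma_h=(1+\theta^2)\mathbf 1\mathbf 1^\top+O(h)$. The second condition in (16) reads

$$\langle x_0,Q^{-j}x_0\rangle=h^{2k+2}\beta\,(\mathcal T_h-\beta\Gamma_h)_{0j},\qquad0\le j<k.\tag{18}$$

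Choose

$$\beta=\frac1{\lambda_{\max}(\mathcal T_h^{-1/2}\Gamma_h\mathcal T_h^{-1/2})}=\frac{\beta_k}{1+\theta^2}+O(h).$$

The matrix $H_h=\mathcal T_h-\beta\Gamma_h=H+O(h)$ is then positive semidefinite and singular. By Lemma 4, its leading block is uniformly positive definite for small $h$.

Consequently, $h^{2k+2}\beta H_h$ is the Gram matrix of vectors $x_0,\dots,x_{k-1}\in\mathbb R^{k-1}$. We take $x_0,\dots,x_{k-2}$ to be the columns of the positive square root of its leading block, which determines $x_{k-1}$. By the Toeplitz structure, $(x_0,\dots,x_{k-2})$ and $(x_1,\dots,x_{k-1})$ are bases with the same Gram matrix. Hence $Q^{-1}x_j=x_{j+1}$ for $0\le j\le k-2$ defines an orthogonal matrix, and (18) holds. All these objects depend continuously on $\theta$.

We have $\|w\|\le Ch^{k+1}$, and so $\|b\|\le\|w\|/(1-e^{-h})\le Ch^k$. The first summand gives

$$\|b\|\ge\frac{h^{k+1}\beta\|\nu\|}{\|I-e^{-hM}\|_2}\ge ch^k.$$

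(c) Since $\langle w,b\rangle=O(h^{2k+1})$ and $a_{k+1}=-a_{k+2}$,

$$\frac{\langle w,y_0\rangle}{h^{k+1}\beta}=-\langle\nu,a(0)\rangle+O(h^k)=(1-\theta)a_{k+2}+O(h).$$

For small $h$, this continuous function of $\theta$ changes sign on $[0,2]$. We fix $\theta$ at a zero. All of (16) now holds, so $w$ is orthogonal to $y_0,y_{-1},\dots,y_{-k}$.

(d) We show that the $2k$ vectors $y_{-j},g(-jh)$ with $1\le j\le k$ are linearly independent. A linear relation among them can be written as

$$\alpha y_{-1}+\sum_{j=1}^{k-1}\gamma_jJ^{-j}(\Delta+w)+\sum_{j=1}^k\xi_jg(-jh)=0.$$

In the second summand, $y_{-1}$ has a component of size $O(h^k)$, and the smallest singular value of $[x_1,\dots,x_{k-1}]$ is at least $ch^{k+1}$. Hence $|\gamma_j|\le C|\alpha|/h$.

Now take the inner product with the projection $\nu'$ of $e_{k+2}$ onto $\mathcal N_h$. The last sum drops out. Since $\langle\nu',g(t)\rangle=O(h)$ on $[-kh,0]$, we have $\langle\nu',J^{-j}(\Delta+w)\rangle=O(h^2)$. It follows that $\alpha(a_{k+2}+O(h))=0$. Thus $\alpha=0$, then all $\gamma_j=0$, and finally all $\xi_j=0$ by part (a).

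The space has dimension $2k+1$, so the range of $\Pi_{-1}$ is exactly $w^\perp$. Since $\Delta+w\perp w$, we get $\Pi_{-1}\Delta=\Delta+w=y_0-y_{-1}$. This is (15) for $n=-1$. The matrix $J$ is a multiple of an orthogonal matrix, so applying its powers gives (15) for every $n$. ∎

*Proof of Theorem 2.* (a) Take $F=g$, $A(t)=a(t)+b$ and $Y_j=y_j$ for $0\le j<k$. Then

$$Y_n-A(t_n)=J^nb-b=\sum_{i=1}^nJ^iw.$$

The sum shows that $\delta\le Ch^{k+1}$. At $t_N=1$, the error is at least $(e-1)\|b\|\ge ch^k$.

(b) Put $\lambda=q|\log h|$, $z=\lambda h$ and $\eta=\lambda^{-q}e^{-\lambda}$. Apply Lemma 5 with step size $z$, which tends to zero with $h$. The sequence $\eta y_n$ then solves (15) with step size $h$ and right-hand side $\eta\lambda g(\lambda t)$.

Choose a smooth function $\chi$ with $\chi(s)=0$ for $s\le\frac13$ and $\chi(s)=1$ for $s\ge\frac23$. Define

$$A(t)=\eta\Big(a(\lambda t)+b+\sum_{i=1}^{k-1}\chi\Big(\frac{t-t_{i-1}}h\Big)J^iw\Big),\qquad F_h(t,y)=\dot A(t).$$

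Then $A(t_j)=\eta y_j$ for $0\le j<k$. Moreover, $F_h$ equals $\eta\lambda g(\lambda t)$ at every grid point and on $[t_{k-1},1]$. Exact starting values therefore produce $Y_n=\eta y_n$.

For $1\le j\le q$ and $0\le t\le1$, the identity $e^{-\lambda}=h^q$ gives

$$\|A^{(j)}(t)\|\le C\eta\lambda^je^\lambda+C\eta h^{-j}z^{k+1}\le B_q.$$

Finally,

$$\|Y_N-A(1)\|=\eta\|J^Nb-J^{k-1}b\|\ge c\eta\big(e^\lambda-e^{(k-1)z}\big)z^k\ge c_qh^k|\log h|^{k-q}.\qquad∎$$

**Remark 2.** For even $k$, the matrix $\mathcal T$ is circulant, so $\beta_k=\frac1k\int_{1-k}^1\omega(s)\,ds$. This is the error constant per step of the explicit formula of order $k$ that links $y_{n+1}$ to $y_{n-k+1}$. In particular, $\beta_2=\frac16$ belongs to the leapfrog rule and $\beta_4=\frac7{90}$ to Milne's predictor.

## 6 Global error of the two-step augmented BUG integrator

*Proof of Theorem 3.* Parts (a) and (b) reduce the integrator to a matrix recursion. Parts (c) and (d) analyze this recursion, and part (e) sums the local errors. Constants may depend on the problem. They are independent of $n$ unless we write $O_n$.

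**(a) Preparations.** Let $U(t),V(t)$ be smooth orthonormal bases of the column and row spaces of $A(t)$. Applying Leibniz's rule to $A=(AV)V^\top$ and to the product $AV$ shows that $P_j$ projects onto the range of $[AV,\dots,A^{(j)}V]$. It also shows that $(I-P_2)A^{(3)}=GV^\top$, where

$$G=(I-P_2)A^{(3)}V.$$

By non-degeneracy, $P_2$ and $P_3$ are smooth, $G(t)$ has full column rank, and so does $(I-P_3)A^{(4)}V$ at $t=0$. Write $G=\widehat G\Sigma$ with $\Sigma=(G^\top G)^{1/2}$. Then $P_3=P_2+\widehat G\widehat G^\top$. A tilde denotes the corresponding quantity for the transposed problem. We have

$$\Theta=GV^\top+U\widetilde G^\top,\tag{19}$$

which is non-zero because $(I-P_2)\Theta V=G$.

Since $d_1=0$, estimates (13), (14) and Theorem 1 give $d_n,\varrho_n=O(h^3)$ and $Y_n-A(t_n)=O(h^2)$. As $F$ is smooth, the derivatives of $A_n-A$ up to order five are also $O(h^2)$. By Lipschitz continuity,

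$$A_n(t_{n-1})=Y_{n-1}+D_n+O(hd_n),\qquad\dot A_n(t_{n-1})=F_{n-1}+O(d_n).\tag{20}$$

Since $\varepsilon=0$, the projector $\Pi$ fixes $Y_n,Y_{n-1},F_n$ and $F_{n-1}$. By Lemma 1, $\Pi A_n(t_{n+1})$ has rank at most $r$. Truncation therefore at most doubles the error in (9), and

$$D_{n+1}=-\Pi^\perp A_n(t_{n+1})+O(h\varrho_n).\tag{21}$$

**(b) The recursion.** From now on, smooth functions are evaluated at $t_n$ unless stated otherwise. Define the bounded sequence $X_n=h^{-3}(I-P_2)D_nV$. We prove by induction, simultaneously for both problems, that

$$u^\top G^\top X_nu\le\tfrac1{24}\|Gu\|^2\qquad\text{for all }u\in\mathbb R^r.\tag{22}$$

This holds for $n=1$, since $X_1=0$. If it holds for $n$, then $\widehat G^\top(X_n-G/12)$ has a uniformly bounded inverse, and we set

$$W_n=(I-P_3)X_n\big[\widehat G^\top(X_n-G/12)\big]^{-1}.$$

Thus $X_n-G/12$ and $\widehat G+W_n$ have the same range, and $\widehat G^\top W_n=0$.

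The range of $\bar U$ contains the columns of

$$Y_nV,\qquad F_nV,\qquad h^{-1}(F_n-F_{n-1})V,\qquad h^{-3}\big(Y_n-Y_{n-1}-\tfrac h2(F_n+F_{n-1})\big)V.$$

By (20) and the error formula of the trapezoidal rule, these blocks equal, up to $O(h)$,

$$AV,\qquad\dot AV,\qquad\ddot AV,\qquad\big(h^{-3}D_n-\tfrac1{12}A^{(3)}\big)V.$$

The first three span the range of $P_2$. The component of the fourth orthogonal to them is $X_n-G/12$. By (22), the smallest singular value of these $4r$ columns is bounded away from zero. Since $\bar U$ has at most $4r$ columns, it follows that

$$\bar U\bar U^\top=P_2+(\widehat G+W_n)(I+W_n^\top W_n)^{-1}(\widehat G+W_n)^\top+O(h).\tag{23}$$

Apply (2) to $A_n$ and use (20) and (21). This gives $h^{-3}D_{n+1}=-\frac5{12}\Pi^\perp A^{(3)}+O(h)$. By (19), (23) and its transposed version,

$$h^{-3}D_{n+1}=-\tfrac5{12}\Big[(I-\bar U\bar U^\top)GV^\top+U\widetilde G^\top(I-\bar V\bar V^\top)\Big]+O(h).$$

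Consequently,

$$X_{n+1}=-\tfrac5{12}(I-\bar U\bar U^\top)G+O(h),\qquad h^{-3}D_{n+1}=X_{n+1}V^\top+U\widetilde X_{n+1}^\top+O(h).\tag{24}$$

So $G^\top X_{n+1}$ is negative semidefinite up to $O(h)$. The constants depend only on the bounds in part (a) and on (22). This closes the induction for small $h$.

Inserting (23) into (24) yields

$$X_{n+1}=-\tfrac5{12}\big(\widehat GW_n^\top W_n-W_n\big)(I+W_n^\top W_n)^{-1}\Sigma+O(h).\tag{25}$$

In particular,

$$\widehat G^\top(X_{n+1}-G/12)=-\tfrac1{12}(I+6W_n^\top W_n)(I+W_n^\top W_n)^{-1}\Sigma+O(h).$$

The definition of $W_{n+1}$ now gives a constant $C_*>0$ with

$$\big\|W_{n+1}+5W_n(I+6W_n^\top W_n)^{-1}\big\|\le C_*h.\tag{26}$$

The linearization of this recursion at zero has the parasitic root $-5$ of (3).

**(c) The parasitic mode is excited.** Fix $n$ and let $h\to0$. By (12), (21) and induction, $d_n,\varrho_n=O_n(h^4)$. Hence $X_n,W_n=O_n(h)$, and (23) gives $\bar U\bar U^\top=P_3(0)+O_n(h)$. Applying (3) to $A_n$ and using (20) and (21), we obtain

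$$D_{n+1}=-\Pi^\perp\big(5D_n+\tfrac16h^4A^{(4)}(0)\big)+O_n(h^5).$$

Multiply by $I-P_3(0)$, which annihilates $\bar U$ up to $O_n(h)$. Solving the resulting linear recursion with $D_1=0$ gives

$$(I-P_3(0))D_n=\frac{(-5)^{n-1}-1}{36}\,h^4\,(I-P_3(0))A^{(4)}(0)+O_n(h^5).$$

Therefore

$$W_n=\frac{1-(-5)^{n-1}}3\,h\,\Big[(I-P_3)A^{(4)}V\Sigma^{-1}\Big]_{t=0}+O_n(h^2).$$

The matrix in brackets has full column rank. We can thus fix $n_0$, independent of $h$, such that all $r$ singular values of $W_{n_0}$ lie in $[C_*h,\frac13]$ for small $h$.

**(d) The parasitic mode saturates.** By (26) and Weyl's inequality, the singular values of the matrices $W_n$ can be arranged in $r$ sequences, each satisfying

$$|s_{n+1}-\psi(s_n)|\le C_*h,\qquad\psi(s)=\frac{5s}{1+6s^2}.$$

We have $\psi<1.03$ everywhere and $\psi(s)\ge3s$ on $[0,\frac13]$. From $n_0$ on, each sequence therefore at least doubles until it enters $[\frac13,2]$. This takes $O(|\log h|)$ steps. The sequence then stays in this interval, because $\psi\ge0.4$ there.

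On $[\frac13,2]$, the map $\psi$ is a contraction in the variable $\log s$:

$$\Big|\frac{d\log\psi}{d\log s}\Big|=\frac{|1-6s^2|}{1+6s^2}\le\frac{23}{25}.$$

Its fixed point is $\sqrt{2/3}$. Hence there is $n_1=O(|\log h|)$ such that, for $n\ge n_1$,

$$W_n^\top W_n=\tfrac23I+O(h),\qquad W_{n+1}=-W_n+O(h).$$

By (25), $X_{n+1}=-\frac16G+\frac14W_n\Sigma+O(h)$. The same conclusions hold for the transposed problem, after enlarging $n_1$ if necessary. The alternating terms cancel over two steps, so (19) and (24) give

$$\tfrac12(D_n+D_{n+1})=-\tfrac16h^3\Theta(t_n)+O(h^4),\qquad n>n_1.\tag{27}$$

**(e) Summation.** Let $\Phi(t,s)$ be the propagator of the variational equation along $A$. The difference $A_i-A_{i-1}$ solves a linear equation whose coefficient is $\partial_AF(t,A(t))+O(h^2)$. Since $A_0=A$,

$$Y_n-A(t_n)=\sum_{i=1}^n(A_i-A_{i-1})(t_n)=\sum_{i=1}^n\Phi(t_n,t_i)D_i+O(h^4).$$

The terms with $i\le n_1$ contribute $O(h^3|\log h|)$. We group the others in consecutive pairs, leaving at most one term of size $O(h^3)$. By (27) and the smoothness of $\Phi$, the pairs form a Riemann sum, and

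$$Y_n-A(t_n)=-\frac{h^2}6\int_0^{t_n}\Phi(t_n,s)\Theta(s)\,ds+O(h^3|\log h|).$$

By variation of constants, the first term equals $h^2E(t_n)$. ∎

## 7 Implementation details: parallel multistep integrator

One step of the parallel integrator of order $2k$ consists of the following operations.

1. **Basis construction.** Compute $F_nV_n$ and $F_n^\top U_n$. Combine them with the stored blocks of the previous steps to form (4).
2. **Parallel $K$-, $L$- and $S$-steps.** Solve the three equations of Section 3.2. By Remark 1, any solver with local error $O(h^{2k+1})$ retains the order.
3. **Assembly and truncation.** Form (7) in factorized form, as in [9, Section 7], and truncate.

Order $p=2k$ thus needs at most $pr$ basis vectors. The basis construction uses one evaluation of $F$ and no truncation, compared with $s-1$ stage evaluations for the parallel integrator of [9]. With short bases and $k=p$, it needs no evaluation at all.

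The proof of Theorem 1 uses only that the bases contain the listed blocks. A QR factorization without rank detection is therefore sufficient. Starting values can be computed by any robust one-step method with local error $O(h^p+h\varepsilon)$.

## 8 Summary and conclusion

For smooth non-stiff problems with a small normal component, the multistep BUG integrators studied here have robust error bounds without any root condition. Dahlquist's barrier nevertheless holds for the augmented integrator: its robust order is exactly $k$, although it is consistent of order $2k-1$. The parallel integrator multiplies earlier errors by the step size and reaches order $2k$ on the same bases, also when followed by a Galerkin step.

For $k=2$, we described the order reduction for all smooth tangential problems with a non-degenerate solution and exact starting values. The effective parasitic root moves from $-5$ to $-1$, and the leapfrog error constant results. For $k\ge3$, the barrier is proved as a worst-case statement, and we do not know whether it is attained by generic problems with exact starting values. Our results are analytical and assume exact arithmetic. Their constants depend on $L_F$, so they do not cover the stiff regime.
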